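# Terminality of complete conditional type structures beyond compactness and continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type structure is *complete* if every conditional belief about the primitive state and the co-player's type is held by some type. Extending Friedenberg (2010), De Vito (2023) proved that a complete structure generates all finite-order beliefs if it is Souslin, and all hierarchies if it is compact and continuous. We weaken both hypotheses in the same setting: two players, a Souslin space of primitive uncertainty, and countably many Borel conditioning events. A complete metrizable structure generates all hierarchies if its belief maps have closed graphs and its "tight" sets of types are relatively compact. Unlike compactness and continuity, these conditions can always be met. Moreover, a structure generates all hierarchies if and only if a type morphism maps it onto a complete structure that meets them. For finite-order beliefs, a measurable form of completeness suffices, with no topology on types. Provided some conditioning event is not a singleton, completeness alone suffices for finite-order beliefs if and only if Lebesgue measure extends to all subsets of the unit interval. We prove corresponding equivalences for separable and for coanalytic type sets.

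## 1 Introduction

In a sequential game, a player holds one belief for each event that she may observe. These beliefs form a conditional probability system (CPS). She also holds a CPS about her co-player's CPS, and so on. The resulting hierarchies are usually described by a type structure (Battigalli and Siniscalchi 1999). Any hierarchy that the structure omits is ruled out by assumption, so one wants to be able to check that none is omitted.

The usual candidate for such a check is *completeness* (Brandenburger 2003): every CPS on primitive states and co-player's types belongs to some type. Call a structure *terminal* if it generates all hierarchies, and *finitely terminal* if it generates all their finite initial segments. Theorem 1 of De Vito (2023) states that a complete structure is finitely terminal if it is Souslin, and terminal if it is compact and continuous.

As De Vito points out, the second statement can be vacuous. It is so for ordinary beliefs about a real parameter. It is also vacuous when the parameter lies in $[0,1]$ and a player may learn that it is at least $1/2$. In these cases no complete structure is compact and continuous, not even the canonical one.

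This paper asks which conditions can take the place of De Vito's. We keep his setting of two players, a Souslin space of primitive uncertainty and countably many Borel conditioning events. Our main result (Theorem 1) has two parts.

(i) A structure is finitely terminal if it is *measurably complete*, that is, if the type holding a given belief can be chosen measurably up to null sets. The type sets may be arbitrary measurable spaces. Every complete Souslin structure is measurably complete.

(ii) A complete structure with metrizable type sets is terminal if it is *closed* and *tightly compact*. The first condition says that belief maps have closed graphs. The second asks for relative compactness only of those sets of types whose beliefs are uniformly tight in a hereditary sense. In particular, every complete, compact and closed structure is terminal.

Like completeness, these conditions mention neither hierarchies nor other structures. Three further results determine their scope.

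Theorem 2 shows that the conditions in (ii) are necessary up to redundancy: a structure is terminal exactly when a type morphism maps it onto one that satisfies them.

Theorem 3 determines when the conditions can be met. Complete, compact and continuous structures exist exactly when all conditioning events, and all differences of a player's nested conditioning events, are compact. Complete, compact and closed structures exist exactly when all conditioning events are Lusin, and hence over every Polish space. Complete, closed and tightly compact structures always exist.

Theorem 4 determines when "Souslin" can be deleted or relaxed in the first half of De Vito's theorem without strengthening completeness. Suppose that some conditioning event is not a singleton. Then the statement "every complete structure in the class is finitely terminal" is equivalent, in ZFC, to the assertion on the right.

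| Class of type sets | Equivalent assertion |
|---|---|
| arbitrary | Lebesgue measure extends to all subsets of $[0,1]$ |
| separable metrizable | Lebesgue measure extends to any countably many subsets of $[0,1]$ |
| coanalytic | all $\boldsymbol\Delta^1_2$ subsets of $[0,1]$ are Lebesgue measurable |

The main obstacle in (ii) is that weak limits of CPSs can violate the chain rule when conditioning events are not clopen. In addition, the hierarchy maps of a closed structure need not be continuous. We show that both problems disappear on tight sets of types, and that types which match a given hierarchy to higher and higher orders always form a tight set.

**Related literature.** The closest papers are Friedenberg (2010), for ordinary beliefs, and De Vito (2023). We follow their plan of first matching finite orders and then passing to a limit. From De Vito's Lemma 3 we take the device of pushing a CPS forward along a right inverse. For single measures this device is classical; see Lubin (1974). Type structures without topology are studied by Heifetz and Samet (1998) and, for CPSs, by Guarino (2017). Our tight sets combine Prokhorov's condition with a self-referential definition of the kind used for evident events by Monderer and Samet (1989).

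Friedenberg and Keisler (2021) construct a complete ordinary structure that is not terminal, and give several positive results on the beliefs that complete structures do induce. They also show that ZFC cannot prove that complete structures induce all second-order beliefs. The "only if" half of Theorem 4(i) is a version of that result, and we claim no novelty for it.

Zoble (2026a, 2026b) relates measurable uniformization to a different question: whether justified strategies are consistent with common belief in the universal structure. The coding of a $\boldsymbol\Delta^1_2$ set by two coanalytic relations, which we use in Theorem 4(iii), also appears in his proof of Theorem B in Zoble (2026b). The additional step here is to build a prescribed relation into a *complete* structure (Lemma 7).

**Structure of the paper.** Sections 2 and 3 collect the tools on measures and CPSs. Section 4 defines type structures and the new conditions. Section 5 states and proves the theorems, and Section 6 discusses their limits. The lemmas and Proposition 1 are proved in the appendices.

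## 2 Preliminaries

We work in ZFC. Spaces are non-empty. Topological spaces are metrizable and carry their Borel $\sigma$-algebras. A product of two spaces carries the product $\sigma$-algebra, which is the Borel $\sigma$-algebra if both factors are metrizable and one is separable (Bogachev 2007, Lemma 6.4.2).

We write $\Delta(X)$ for the set of probability measures on $X$, with the topology of weak convergence when $X$ is metrizable. The image of a measure $m$ under $f$ is $f_*m$. Lebesgue measure on the Borel subsets of $[0,1]$ is $\lambda$.

A space is **Souslin**, **Lusin** or **co-Souslin** if it is homeomorphic to a subset of a Polish space that is, respectively, analytic, Borel or coanalytic. A Lusin space is Borel in every Polish space that contains it. A subset of a Polish space is $\boldsymbol\Delta^1_2$ if both it and its complement are projections of coanalytic sets.

Besides the portmanteau and Prokhorov theorems, we use the following results. For F1–F3 see Bogachev (2007, Chapters 6, 7 and 9) and Kechris (1995).

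**F1.** A probability measure on a Souslin space is inner regular with respect to compact sets, and is the image of $\lambda$ under a Borel map. A Borel bijection between Souslin spaces has a Borel inverse. Every Souslin space is a continuous image of $\mathbb N^{\mathbb N}$, and every compact space is a continuous image of the Cantor space $2^{\mathbb N}$.

**F2** (von Neumann). A Borel surjection $f:X\to Y$ between Souslin spaces has a universally measurable right inverse. Hence, given a Souslin space $Z$, a Borel map $\varphi:Z\to Y$ and $m\in\Delta(Z)$, there is a Borel map $\tau:Z\to X$ with $f\circ\tau=\varphi$ $m$-almost everywhere.

**F3.** A continuous surjection between compact spaces has a Borel right inverse.

**F4** (Pytkeev 1976). A Lusin space that is not $\sigma$-compact admits a continuous bijection onto the Hilbert cube.

**F5** (Kechris 1995, Theorems 18.18 and 36.14). Let $R\subseteq X\times Y$, with $X$ and $Y$ Polish. If $R$ is Borel and all sections $R_x$ are compact, then its projection on $X$ is Borel. If $R$ is coanalytic and all $R_x$ are non-empty, then $R$ contains a coanalytic set that is the graph of a function $X\to Y$.

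**F6** (Kechris 1995, Theorems 21.10 and 29.26). A coanalytic subset $A$ of a Polish space $X$ is universally measurable, and $\{m\in\Delta(X):m(A)=1\}$ is coanalytic.

## 3 Conditional probability systems

There are two players, $a$ and $b$. When $i$ is one of them, $j$ is the other. We fix a Souslin space $S$ of **primitive uncertainty**. For each $i$ we fix a non-empty countable family $\mathcal B_i$ of non-empty Borel subsets of $S$, the **conditioning events**.

**Definition 1.** Let $Y$ be a measurable space. A **CPS** of player $i$ on $S\times Y$ is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B_i}$ of elements of $\Delta(S\times Y)$ such that $\mu(B\times Y|B)=1$ for all $B$, and
$$\mu(E|C)=\mu(E|B)\,\mu(B\times Y|C)$$
whenever $B\subseteq C$ are in $\mathcal B_i$ and $E\subseteq B\times Y$ is measurable. The set of these CPSs is $\Delta_i(Y)$.

We give $\Delta_i(Y)$ the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(E|B)$. If $Y$ is metrizable, $\mu_k\to\mu$ means weak convergence for each $B$. A measurable map $f:Y\to Z$ induces a measurable map
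$$\mathcal L_f:\Delta_i(Y)\to\Delta_i(Z),\qquad \mathcal L_f(\mu)(\cdot|B):=(\mathrm{Id}_S,f)_*\,\mu(\cdot|B).$$
We have $\mathcal L_{f\circ g}=\mathcal L_f\circ\mathcal L_g$, and $\mathcal L_f$ is continuous if $f$ is.

For separable $Y$, the $\sigma$-algebra on $\Delta_i(Y)$ is its Borel $\sigma$-algebra. The space $\Delta_i(Y)$ is Souslin if $Y$ is Souslin, and Lusin if $S$ and $Y$ are Lusin (De Vito 2023, Lemma 1 and Fact A.4).

The following construction supplies examples. Let $p,q\in\Delta(S\times Y)$, with $q(B\times Y)>0$ for all $B\in\mathcal B_i$. Define $[p,q](\cdot|B)$ by conditioning $p$ on $B\times Y$ if $p(B\times Y)>0$, and by conditioning $q$ otherwise. Then $[p,q]$ is a CPS: for $B\subseteq C$, either the same measure is conditioned on both events, or both sides of the chain rule vanish. We fix $q_i\in\Delta(S)$ with $q_i(B)>0$ for all $B\in\mathcal B_i$.

To take limits of CPSs we need a form of tightness that respects the conditioning events.

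**Definition 2.** A compact set $F\subseteq S$ is **regular** if $F\cap B$ and $F\setminus B$ are compact for every $B\in\mathcal B_a\cup\mathcal B_b$. Let $\mathcal K$ be a family of measurable subsets of $Y$. A set $M\subseteq\Delta_i(Y)$ is **tight along** $\mathcal K$ if, for every $B\in\mathcal B_i$ and $\varepsilon>0$, there are a regular $F$ and a $K\in\mathcal K$ such that
$$\mu(F\times K|B)\ge1-\varepsilon\quad\text{for all }\mu\in M.$$

Finite unions of regular sets are regular. For the player $i$ under discussion, $(B_l,\varepsilon_l)_{l\ge1}$ will denote an enumeration of $\mathcal B_i\times\{1/2,1/3,\dots\}$. It is enough to check Definition 2 on these pairs.

**Lemma 1.** *For every $p\in\Delta(S)$ and $\varepsilon>0$ there is a regular $F$ with $p(F)\ge1-\varepsilon$.*

**Lemma 2.** *Let $\mathcal K$ be a family of compact subsets of a metrizable space $Y$, and let $(\mu_k)$ be a sequence in $\Delta_i(Y)$ that is tight along $\mathcal K$.*

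*(i) Some subsequence converges to an element of $\Delta_i(Y)$.*

*(ii) Let $f$ be a Borel map from $Y$ to a metrizable space whose restriction to each $K\in\mathcal K$ is continuous. If $\mu_k\to\mu$, then $\mathcal L_f(\mu_k)\to\mathcal L_f(\mu)$.*

The next lemma reduces the lifting of a CPS to the lifting of a single measure.

**Lemma 3.** *Let $f:Y\to Z$ be measurable and let $\mu\in\Delta_i(Z)$. Suppose that every $\mu(\cdot|B)$ is absolutely continuous with respect to $p=(\mathrm{Id}_S,f)_*p'$, where $p'\in\Delta(S\times Y)$. Then $\mu=\mathcal L_f(\nu)$ for some $\nu\in\Delta_i(Y)$.*

Finally, say that $\mathcal B_i$ is **compactly nested** if each of its members is compact and $C\setminus B$ is compact whenever $B\subseteq C$ are in $\mathcal B_i$. If $S\in\mathcal B_i$, this means that $S$ is compact and all members of $\mathcal B_i$ are clopen.

**Lemma 4.** *Let $Y$ be a compact space with at least two points. If $\mathcal B_i$ is compactly nested, then $\Delta_i(Y)$ is compact. Otherwise $\Delta_i(Y)$ is not $\sigma$-compact.*

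## 4 Type structures and their hierarchies

### 4.1 Type structures

**Definition 3.** A **type structure** $\mathcal T=(T_i,\beta_i)_{i=a,b}$ consists of measurable spaces $T_i$ and measurable maps $\beta_i:T_i\to\Delta_i(T_j)$. It is **metrizable** (resp. **separable**, **Souslin**, **co-Souslin**, **compact**) if both type sets are metrizable spaces of that kind.

Every structure in the sense of De Vito (2023) is a metrizable structure in this sense, because the maps $\mu\mapsto\mu(E|B)$ are Borel for the weak topology.

**Definition 4.** A type structure is **complete** if both belief maps are onto. It is **measurably complete** if, for each $i$, each Souslin space $Z$, each $m\in\Delta(Z)$ and each measurable $\varphi:Z\to\Delta_i(T_j)$, there is a measurable $\tau:Z\to T_i$ with $\beta_i\circ\tau=\varphi$ $m$-almost everywhere.

Completeness is the case in which $Z$ is a singleton. By F2, a complete Souslin structure is measurably complete. So is any structure whose belief maps have measurable right inverses.

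**Definition 5.** A metrizable structure is **continuous** if both belief maps are continuous. It is **closed** if, for each $i$, the conditions $t_k\to t$ in $T_i$ and $\beta_i(t_k)\to\mu$ in $\Delta_i(T_j)$ imply $\mu=\beta_i(t)$.

**Definition 6.** Let $\mathcal T$ be metrizable, and for each $i$ let $\mathcal A_i$ be a family of Borel subsets of $T_i$. The pair $(\mathcal A_a,\mathcal A_b)$ is **self-tight** if $\beta_i(A)$ is tight along $\mathcal A_j$ for each $i$ and each $A\in\mathcal A_i$. A set of types is **tight** if it occurs in a self-tight pair. The structure is **tightly compact** if every tight set has compact closure.

Thus the types in a tight set are uniformly almost sure that the state lies in a regular set and that the co-player's type lies in another tight set. Every continuous structure is closed, and every compact structure is tightly compact.

Unions of self-tight pairs are self-tight, so the families $\mathcal A_i^*$ of all tight sets form the largest such pair. This has two consequences.

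**(T1)** A Borel set $A\subseteq T_i$ is tight if and only if $\beta_i(A)$ is tight along $\mathcal A_j^*$. Indeed, adjoining such a set to $\mathcal A_i^*$ preserves self-tightness.

**(T2)** Finite unions of tight sets are tight. Indeed, the families of these unions form a self-tight pair.

### 4.2 The canonical space of hierarchies

Let $H_i^0$ be a singleton and let $H_i^{n+1}:=\Delta_i(H_j^n)$. Define $\pi_i^n:H_i^{n+1}\to H_i^n$ by taking $\pi_i^0$ constant and $\pi_i^{n+1}:=\mathcal L_{\pi_j^n}$. The space of **hierarchies** of player $i$ is
$$H_i:=\Big\{z\in\prod_{n\ge0}H_i^n:\ \pi_i^n(z^{n+1})=z^n\text{ for all }n\Big\}.$$
It is closed in the product, and all these spaces are Souslin. They are the spaces of De Vito (2023, Section 4.2), with each coherent finite sequence of beliefs represented by its last term.

By Proposition 1 of that paper and its proof, there are homeomorphisms $\beta_i^{\mathrm c}:H_i\to\Delta_i(H_j)$ such that
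$$\mathcal L_{\mathrm{pr}_n}(\beta_i^{\mathrm c}(z))=z^{n+1}\quad\text{for all }n,\tag{4.1}$$
where $\mathrm{pr}_n$ is the $n$-th coordinate map. They define the **canonical structure** $\mathcal T^{\mathrm c}$.

In any structure, let $h_i^0:T_i\to H_i^0$ be constant and put
$$h_i^{n+1}:=\mathcal L_{h_j^n}\circ\beta_i.$$
By induction these maps are measurable and satisfy $\pi_i^n\circ h_i^{n+1}=h_i^n$. They therefore define the **hierarchy map** $h_i:=(h_i^n)_{n\ge0}:T_i\to H_i$. The structure is **non-redundant** if both hierarchy maps are injective.

A **type morphism** from $\mathcal T$ to $\mathcal T'$ is a pair of measurable maps $f_i:T_i\to T_i'$ with $\beta_i'\circ f_i=\mathcal L_{f_j}\circ\beta_i$. Induction on the order gives $h_i'\circ f_i=h_i$. The pair $(h_a,h_b)$ is a type morphism into $\mathcal T^{\mathrm c}$. This follows from (4.1), since a measure on $S\times H_j$ is determined by its images on the spaces $S\times H_j^n$.

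### 4.3 Tight sets and finite-order beliefs

Let $\mathcal D_i^0$ consist of all subsets of $H_i^0$. Let $\mathcal D_i^{n+1}$ consist of the Borel subsets of $H_i^{n+1}$ that are tight along $\mathcal D_j^n$. Each $\mathcal D_i^n$ is closed under taking Borel subsets.

**Lemma 5.** *(i) For every $m\in\Delta(H_i^n)$ and $\delta>0$ there is $D\in\mathcal D_i^n$ with $m(D)\ge1-\delta$. In particular, $\mathcal D_i^n$ contains all finite subsets of $H_i^n$.*

*(ii) In a metrizable structure, a Borel set $A\subseteq T_i$ is tight if, for every $n$, the set $h_i^n(A)$ is contained in a member of $\mathcal D_i^n$. In particular, singletons are tight.*

**Lemma 6.** *In a closed and tightly compact structure, the closure of a tight subset of $T_i$ is tight, and the restriction of every $h_i^n$ to this closure is continuous.*

**Proposition 1.** *The canonical structure is complete, continuous and tightly compact.*

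## 5 Terminal type structures

**Definition 7.** A structure is **finitely terminal** if $h_i^n(T_i)=H_i^n$ for all $i$ and $n$. It is **terminal** if $h_i(T_i)=H_i$ for both $i$.

By Proposition 2 of De Vito (2023), these are equivalent to his definitions, which compare $\mathcal T$ with all other structures.

### 5.1 When completeness yields terminality

Here is our main result.

**Theorem 1.** *Let $\mathcal T$ be a type structure.*

*(i) If $\mathcal T$ is measurably complete, then it is finitely terminal.*

*(ii) If $\mathcal T$ is metrizable, complete, closed and tightly compact, then it is terminal. In particular, every complete, compact and closed structure is terminal.*

Each part contains the corresponding part of De Vito's theorem. Part (ii) does not assume that the type sets are Souslin, or even separable, so its proof must establish finite terminality separately.

**Proof.** *Part (i).* We prove the following for both players, by induction on $n$: for every $m\in\Delta(H_i^n)$ there is a measurable $\tau:H_i^n\to T_i$ such that $h_i^n\circ\tau$ is the identity $m$-almost everywhere. Applied to Dirac measures, this shows that $h_i^n$ is onto.

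For $n=0$, any map will do. Assume the statement for $n$, and let $m\in\Delta(H_i^{n+1})$. Choose positive weights $(w_B)_{B\in\mathcal B_i}$ with sum one, and define $m'\in\Delta(H_j^n)$ by
$$m'(E):=\sum_B w_B\int\mu(S\times E|B)\,m(d\mu).$$
There is a measurable $g:H_j^n\to T_j$ such that the Borel set $N:=\{z:h_j^n(g(z))\ne z\}$ is $m'$-null. For $m$-almost every $\mu$ we then have $\mu(S\times N|B)=0$ for all $B$, and so $\mathcal L_{h_j^n}(\mathcal L_g(\mu))=\mu$.

Apply measurable completeness to $\mathcal L_g:H_i^{n+1}\to\Delta_i(T_j)$. It gives a measurable $\tau$ with $\beta_i\circ\tau=\mathcal L_g$ $m$-almost everywhere. Hence $h_i^{n+1}(\tau(\mu))=\mu$ for $m$-almost every $\mu$.

*Part (ii).* Let $\mathcal K_i$ be the family of compact tight subsets of $T_i$. It contains the singletons by Lemma 5, and the closures of tight sets by Lemma 6. By (T2) it is closed under finite unions. We first show, for both players and by induction on $n$, that
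$$\text{for every }D\in\mathcal D_i^n\text{ there is }K\in\mathcal K_i\text{ with }D\subseteq h_i^n(K).\tag{5.1}$$

(Base step.) For $n=0$, take a singleton.

(Inductive step.) Let $D\in\mathcal D_i^{n+1}$. For each $l$ choose a regular $F_l$ and $D_l\in\mathcal D_j^n$ such that
$$\mu(F_l\times D_l|B_l)\ge1-\varepsilon_l\quad\text{for all }\mu\in D.\tag{5.2}$$
By the inductive hypothesis there are $K_1\subseteq K_2\subseteq\cdots$ in $\mathcal K_j$ with $D_l\subseteq G_l:=h_j^n(K_l)$. By Lemma 6, $h_j^n$ is continuous on $K_l$. So $G_l$ is compact, and F3 gives a Borel right inverse $g_l:G_l\to K_l$.

Put $G_0:=\emptyset$ and $G:=\bigcup_lG_l$. Let $g:H_j^n\to T_j$ equal $g_l$ on $G_l\setminus G_{l-1}$ and be constant outside $G$. Then $g$ is Borel, $g(G_l)\subseteq K_l$ for all $l$, and $h_j^n\circ g$ is the identity on $G$.

Consider the Borel set
$$A:=\{t\in T_i:\ \beta_i(t)(F_l\times K_l|B_l)\ge1-\varepsilon_l\text{ for all }l\}.$$
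It is tight by (T1), so its closure $\overline A$ belongs to $\mathcal K_i$.

Let $\mu\in D$. Completeness gives a type $t$ with $\beta_i(t)=\mathcal L_g(\mu)$. Since $g(D_l)\subseteq K_l$, (5.2) shows that $t\in A$. It also shows that $\mu(S\times G|B)=1$ for every $B$. Hence
$$h_i^{n+1}(t)=\mathcal L_{h_j^n\circ g}(\mu)=\mu.$$
Thus $D\subseteq h_i^{n+1}(\overline A)$, which proves (5.1).

Now fix $z\in H_i$. By (5.1) and Lemma 5(i), for each $k$ there is a type $t_k$ with $h_i^k(t_k)=z^k$. By coherence,
$$h_i^n(t_k)=z^n\quad\text{whenever }k\ge n.\tag{5.3}$$
The countable set $Q:=\{t_k:k\ge1\}$ therefore has a finite image under every $h_i^n$. By Lemma 5 it is tight, so $\overline Q$ is compact. Let $t\in\overline Q$ be the limit of a subsequence of $(t_k)$. Every $h_i^n$ is continuous on $\overline Q$ by Lemma 6, and (5.3) gives $h_i^n(t)=z^n$ for all $n$. Hence $h_i(t)=z$. ∎

The conditions in part (ii) are also necessary, up to redundancy.

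**Theorem 2.** *A type structure $\mathcal T$ is terminal if and only if there is a surjective type morphism from $\mathcal T$ onto a metrizable, complete, closed and tightly compact structure. If $\mathcal T$ is terminal, Souslin and non-redundant, the morphism can be taken to be a pair of Borel isomorphisms.*

**Proof.** Suppose that such a morphism exists. Its target is terminal by Theorem 1(ii). Since the morphism is onto and preserves hierarchies, $\mathcal T$ is terminal.

Conversely, if $\mathcal T$ is terminal, then $(h_a,h_b)$ maps it onto $\mathcal T^{\mathrm c}$, and Proposition 1 applies. If $\mathcal T$ is also Souslin and non-redundant, each $h_i$ is a Borel bijection between Souslin spaces, and hence a Borel isomorphism by F1. ∎

### 5.2 When the conditions can be met

The next result locates the cases to which Theorem 1(ii) applies and its predecessor does not.

**Theorem 3.** *(i) A complete, compact and continuous structure exists if and only if $\mathcal B_a$ and $\mathcal B_b$ are compactly nested.*

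*(ii) A complete, compact and closed structure exists if and only if every conditioning event is a Lusin space. This is so whenever $S$ is Polish.*

*(iii) A complete, closed and tightly compact structure always exists.*

**Proof.** *Part (i).* If both families are compactly nested, then $\Delta_i(2^{\mathbb N})$ is compact by Lemma 4. Take $T_a=T_b=2^{\mathbb N}$, and let the belief maps be continuous surjections (F1).

Conversely, let $\mathcal T$ be complete and compact, and suppose that $\mathcal B_i$ is not compactly nested. Then some member of $\mathcal B_i$ is infinite, so $\Delta_i(T_j)$ has more than one element. By completeness, so does $T_i$. The same then holds for $\Delta_j(T_i)$, and hence for $T_j$. By Lemma 4, $\Delta_i(T_j)=\beta_i(T_i)$ is not compact. So $\beta_i$ is not continuous.

*Part (ii).* Embed $S$ in a Polish space $\widetilde S$. Suppose first that all conditioning events are Lusin. Then $\bigcup\mathcal B_i$ is Borel in $\widetilde S$. Replacing $S$ by this union does not change $\Delta_i(2^{\mathbb N})$ up to homeomorphism, so $\Delta_i(2^{\mathbb N})$ is Lusin. By Lemma 4 it is either compact or not $\sigma$-compact. In both cases it admits a continuous bijection $c_i$ onto a compact space $X_i$: use the identity in the first case and F4 in the second.

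Let $r_i:2^{\mathbb N}\to X_i$ be a continuous surjection, and put
$$T_i:=2^{\mathbb N},\qquad\beta_i:=c_i^{-1}\circ r_i.$$
The map $\beta_i$ is onto, and it is Borel by F1. Its graph is the closed set $\{(t,\mu):r_i(t)=c_i(\mu)\}$.

Conversely, let $\mathcal T$ be complete, compact and closed. Regard $\Delta_i(T_j)$ as a subspace of the Polish space $P:=\Delta(\widetilde S\times T_j)^{\mathcal B_i}$. The graph of $\beta_i$ is Borel in $T_i\times P$, and each fiber $\beta_i^{-1}(\mu)$ is compact. By F5 and completeness, $\Delta_i(T_j)$ is Borel in $P$.

Fix $y\in T_j$. For each $C\in\mathcal B_i$ choose a Borel set $\widetilde C\subseteq\widetilde S$ with $\widetilde C\cap S=C$. Define a Borel map $\psi:\widetilde S\to P$ by
$$\psi(s)(\cdot|C):=\begin{cases}\delta_{(s,y)}&\text{if }s\in\widetilde C,\\ q_i(\cdot|C)\otimes\delta_y&\text{otherwise.}\end{cases}$$
Let $B\in\mathcal B_i$. If $s\in B$, then $\psi(s)=[\delta_{(s,y)},q_i\otimes\delta_y]\in\Delta_i(T_j)$. If $s\in\widetilde B\setminus S$, then $\psi(s)(\cdot|B)$ does not come from a measure on $S\times T_j$. Thus $B=\widetilde B\cap\psi^{-1}(\Delta_i(T_j))$, which is Borel in $\widetilde S$.

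*Part (iii)* follows from Proposition 1. ∎

### 5.3 When completeness alone yields finite terminality

Consider the following assertions, in which measures are countably additive.

**(M1)** $\lambda$ extends to a measure on all subsets of $[0,1]$.

**(M2)** For every sequence of subsets of $[0,1]$, $\lambda$ extends to a measure on a $\sigma$-algebra that contains them.

**(M3)** Every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.

**Theorem 4.** *Suppose that some conditioning event has at least two points.*

*(i) Every complete structure is finitely terminal if and only if (M1) holds.*

*(ii) Every complete separable structure is finitely terminal if and only if (M2) holds.*

*(iii) Every complete co-Souslin structure is finitely terminal if and only if (M3) holds.*

*In each case, if the assertion on measures fails, then some metrizable, continuous and complete structure in the class omits a second-order belief.*

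Name the players so that some $B^*\in\mathcal B_b$ contains distinct points $s_0$ and $s_1$. For any CPS $\mu$ of player $b$, let $e(\mu)$ be the probability that $\mu(\cdot|B^*)$ assigns to the state $s_0$. The maps $\mathcal L_f$ leave this number unchanged.

The necessity of (M2) and (M3) rests on the following lemma, which is proved in Appendix C. It says that a complete structure can force an arbitrary relation between a type's first-order belief and a label attached to that type.

**Lemma 7.** *Let $R\subseteq[0,1]\times2^{\mathbb N}$ have non-empty sections $R_x$ for all $x\in[0,1]$. There are a complete, continuous and separable structure and a continuous map $\kappa:T_b\to2^{\mathbb N}$ such that*
$$\big(e(\beta_b(t)),\kappa(t)\big)\in R\quad\text{for all }t\in T_b.$$
*If $R$ is coanalytic, the structure can be taken to be co-Souslin.*

**Proof of Theorem 4.** *Sufficiency.* Let $\mathcal T$ be a complete structure in the relevant class. The maps $h_i^0$ are onto. Assume that $h_j^n$ is onto, and let $\mu\in H_i^{n+1}$. Put $p:=\sum_Bw_B\,\mu(\cdot|B)$, with positive weights summing to one. By F1, $p=(\varphi_1,\varphi_2)_*\lambda$ for a Borel map $(\varphi_1,\varphi_2):[0,1]\to S\times H_j^n$. The relation
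$$\Gamma:=\{(x,t)\in[0,1]\times T_j:\ h_j^n(t)=\varphi_2(x)\}$$
has non-empty sections. We claim that it contains the graph of a map $g:[0,1]\to T_j$ which is measurable for some extension $\bar\lambda$ of $\lambda$.

In case (i), take any selection $g$ and use (M1). In case (ii), take any selection, and apply (M2) to the inverse images of a countable base of $T_j$. In case (iii), $\Gamma$ is coanalytic, so F5 gives a selection with coanalytic graph. The inverse image of an open set under this selection is the projection of a coanalytic set, and so is its complement. By (M3), the selection is Lebesgue measurable.

The measure $p':=(\varphi_1,g)_*\bar\lambda$ satisfies $(\mathrm{Id}_S,h_j^n)_*p'=p$. Lemma 3 gives $\nu\in\Delta_i(T_j)$ with $\mathcal L_{h_j^n}(\nu)=\mu$. By completeness $\nu=\beta_i(t)$ for some $t$, and then $h_i^{n+1}(t)=\mu$.

*Necessity.* Identify $S\times H_a^0$ with $S$, and define a Borel map $\chi:[0,1]\to H_b^1$ by
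$$\chi(x):=[x\delta_{s_0}+(1-x)\delta_{s_1},\,q_b].$$
Then $e(\chi(x))=x$. Let $p^*:=q_a\otimes\chi_*\lambda$ and $\mu^*:=[p^*,p^*]\in H_a^2$.

Suppose that, in some structure, a type $t$ has $h_a^2(t)=\mu^*$. For any $B\in\mathcal B_a$, the marginal $m$ of $\beta_a(t)(\cdot|B)$ on $T_b$ then satisfies
$$(e\circ\beta_b)_*m=\lambda.\tag{5.4}$$
If the structure is given by Lemma 7, the image of $m$ under $(e\circ\beta_b,\kappa)$ is a Borel probability measure $\rho$ on the subspace $R$ with first marginal $\lambda$.

(i) Suppose that (M1) fails. Then every probability measure on all subsets of $[0,1]$ is concentrated on a countable set. Otherwise we could remove the point masses and normalize, obtaining a measure whose distribution function is continuous. The image of that measure under its distribution function would witness (M1).

Let $T_a=T_b=[0,1]$, with the discrete topology. Each element of $\Delta_i(T_j)$ is concentrated on $S\times N$ for some countable $N$, so $\Delta_i(T_j)$ has at most continuum many elements. Choose any surjections $\beta_i$. They are continuous, and no $m$ satisfies (5.4). So $\mu^*$ is omitted.

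(ii) Let the sequence $(E_n)$ witness the failure of (M2). Apply Lemma 7 to the graph $R$ of $x\mapsto(\mathbf 1_{E_n}(x))_n$. The projection $R\to[0,1]$ is a bijection. It carries the Borel $\sigma$-algebra of $R$ onto a $\sigma$-algebra that contains the Borel sets and every $E_n$. If $\rho$ existed, the projection would carry it to an extension of $\lambda$ to that $\sigma$-algebra. So $\mu^*$ is omitted.

(iii) Let $E$ be a non-measurable $\boldsymbol\Delta^1_2$ subset of $[0,1]$. Choose coanalytic sets $R_1,R_0\subseteq[0,1]\times2^{\mathbb N}$ whose projections are $E$ and its complement, and apply Lemma 7 to $R:=R_0\cup R_1$.

Suppose that $\rho$ exists, and regard it as a measure on $[0,1]\times2^{\mathbb N}$. It vanishes on Borel sets disjoint from $R$. The sets $R_0$ and $R_1$ are universally measurable, so they contain $\sigma$-compact sets whose union has $\rho$-measure one. The projections of these sets are Borel subsets of $[0,1]\setminus E$ and of $E$, with total Lebesgue measure one. This makes $E$ measurable, a contradiction. So $\mu^*$ is omitted. ∎

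Assertion (M1) is equiconsistent with the existence of a measurable cardinal (Solovay 1971). Assertion (M2) is consistent if ZFC is (Carlson 1984), and it fails under the continuum hypothesis (Banach and Kuratowski 1929). Theorem 4 shows that (M2) implies (M3), and (M3) fails in the constructible universe (see Jech 2003, Chapter 25). Consequently, if ZFC is consistent, replacing "Souslin" by "separable" or by "co-Souslin" in the first half of De Vito's theorem gives a statement independent of ZFC.

## 6 Discussion

**Closedness cannot be dropped.** A complete compact structure can fail to be terminal even if each belief map has only one point of discontinuity. Let $S=\{0,1\}$ and $\mathcal B_a=\mathcal B_b=\{S\}$. Both players have the same type set $T$ and the same belief map $\beta$.

Let $X_0=\{t_0\}$ and let $X_1,X_2,\dots$ be copies of the Cantor space. Let $T$ be the one-point compactification of their topological sum, with added point $\infty$. For $n\ge1$ the set
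$$E_n:=(\{1\}\times T)\cup\big(S\times(X_0\cup\dots\cup X_{n-1})\big)$$
is clopen. Let $\beta$ map $X_n$ continuously onto the compact set $\{p\in\Delta(S\times T):p(E_n)\ge1/n\}$. Put $\beta(t_0):=\delta_{(0,\infty)}$ and $\beta(\infty):=\delta_{(1,\infty)}$. The sets $E_n$ increase to the complement of $\{(0,\infty)\}$, so $\beta$ is onto. It is continuous at every point other than $\infty$.

Let $N$ be the set of types whose hierarchy expresses common certainty of state $0$. A type in $N$ assigns probability one to $\{0\}\times N$. Hence $\infty\notin N$, and then $t_0\notin N$. If $X_0,\dots,X_{n-1}$ are disjoint from $N$, then $E_n$ is disjoint from $\{0\}\times N$, so $X_n$ is disjoint from $N$. Thus $N$ is empty.

**Tight compactness cannot be dropped.** In the same example, delete $\infty$ and $t_0$, and let each $X_n$ with $n\ge1$ be a copy of $\mathbb N^{\mathbb N}$. The same arguments give a complete and continuous structure, with Polish type sets, that is not terminal. An earlier complete structure that is not terminal appears in Friedenberg and Keisler (2021).

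**Measurable completeness without the Souslin property.** Theorem 1(i) is strictly more general than its predecessor. Take the structure built in Appendix C for $R=[0,1]\times L$, where $L\subseteq2^{\mathbb N}$ is not analytic. There $\kappa(T_b)=L$, so $T_b$ is not Borel isomorphic to a Souslin space.

To verify measurable completeness, let $\varphi$ and $m$ be as in Definition 4. For player $a$, apply F2 to $\gamma_a$ and $\mathcal L_\iota\circ\varphi$. For player $b$, apply it to $(\gamma_b,\kappa)$ and $(\mathcal L_\iota\circ\varphi,y)$, with a fixed $y\in L$. Outside a Borel null set, the resulting map $\tau$ takes values in $T_i$ and satisfies $\beta_i\circ\tau=\varphi$. Redefine it as $*$ on that null set.

**The compact clopen case.** If $S$ is compact and all conditioning events are clopen, then $S$ is regular and the type sets themselves are tight. Tight compactness is then compactness. A compact closed structure is also continuous, because its belief maps have closed graphs and take values in compact spaces. In this case Theorem 1(ii) coincides with De Vito's result. It gives new conclusions in all the cases where, by Theorem 3(i), his result is vacuous. These include ordinary beliefs over any non-compact Polish space.

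**The role of redundancy.** The type morphism in Theorem 2 is needed, since a redundant terminal structure need not even be complete (Friedenberg 2010, Section 4.1). We do not claim that every terminal structure satisfies the hypotheses of Theorem 1(ii) in its given topology.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** List $\mathcal B_a\cup\mathcal B_b$ as $C_1,C_2,\dots$, with repetitions if needed. By F1 there are compact sets $K_r\subseteq C_r$ and $K_r'\subseteq S\setminus C_r$ with $p(K_r\cup K_r')\ge1-\varepsilon2^{-r}$. The compact set $F:=\bigcap_r(K_r\cup K_r')$ has measure at least $1-\varepsilon$. It is regular because $F\cap C_r=F\cap K_r$ and $F\setminus C_r=F\cap K_r'$. ∎

**Proof of Lemma 2.** Call a bounded Borel function $u$ on $S\times Y$ *admissible* if its restriction to $F\times K$ is continuous for every regular $F$ and every $K\in\mathcal K$. We first show that if $\mu_k(\cdot|B)\to p$ weakly, then
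$$\int u\,d\mu_k(\cdot|B)\to\int u\,dp\quad\text{for every admissible }u.\tag{A.1}$$
Given $\varepsilon>0$, choose $F$ and $K$ with $\mu_k(F\times K|B)\ge1-\varepsilon$ for all $k$. By the portmanteau theorem, $p(F\times K)\ge1-\varepsilon$. By Tietze's theorem there is a continuous $v$ that equals $u$ on $F\times K$ and has $\|v\|_\infty\le\|u\|_\infty$. Under $p$ and under each $\mu_k(\cdot|B)$, the integrals of $u$ and $v$ differ by at most $2\varepsilon\|u\|_\infty$. The integrals of $v$ converge, and (A.1) follows.

For part (ii), apply (A.1) to $u=w\circ(\mathrm{Id}_S,f)$, with $w$ bounded and continuous.

For part (i), Prokhorov's theorem and a diagonal argument give a subsequence along which $\mu_k(\cdot|B)$ converges to a probability measure $\mu(\cdot|B)$ for every $B$. Let $B\subseteq C$ be in $\mathcal B_i$, and let $w$ be bounded and continuous on $S\times Y$. We have $\mu_k(B\times Y|B)=1$ and
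$$\int\mathbf 1_{B\times Y}\,w\,d\mu_k(\cdot|C)=\mu_k(B\times Y|C)\int w\,d\mu_k(\cdot|B).$$
By the definition of a regular set, $\mathbf 1_{B\times Y}$ and $\mathbf 1_{B\times Y}\,w$ are admissible. So both identities pass to the limit. Finite Borel measures on a metrizable space are determined by the integrals of bounded continuous functions. Hence $\mu$ is a CPS. ∎

**Proof of Lemma 3.** Let $d_B$ be a density of $\mu(\cdot|B)$ with respect to $p$. Since $\mu$ is a CPS, for $B\subseteq C$ in $\mathcal B_i$ we have, $p$-almost everywhere,
$$\mathbf 1_{B\times Z}\,d_B=d_B,\qquad \mathbf 1_{B\times Z}\,d_C=\mu(B\times Z|C)\,d_B.$$
Let $\nu(\cdot|B)$ have density $d_B\circ(\mathrm{Id}_S,f)$ with respect to $p'$. Its image under $(\mathrm{Id}_S,f)$ is $\mu(\cdot|B)$. In particular, it is a probability measure, and $\nu(B\times Y|C)=\mu(B\times Z|C)$. After composition with $(\mathrm{Id}_S,f)$, the two displayed identities hold $p'$-almost everywhere. They then say that $\nu$ is a CPS. ∎

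**Proof of Lemma 4.** Suppose that $\mathcal B_i$ is compactly nested. Each $B\times Y$ is compact. So any sequence of CPSs has a subsequence along which the $B$-th components converge in $\Delta(B\times Y)$, for every $B$. If $B\subseteq C$, then $B\times Y$ is clopen in $C\times Y$. The chain rule therefore passes to the limit, in the integral form used in the proof of Lemma 2. Hence $\Delta_i(Y)$ is compact.

Suppose that $\mathcal B_i$ is not compactly nested. We find a non-compact $X\subseteq S$ such that $\Delta(X)$, viewed as a subspace of $\Delta(S)$, is a continuous image of a closed subset of $\Delta_i(Y)$. Fix distinct $y,y'\in Y$.

If some $B\in\mathcal B_i$ is not compact, take $X:=B$ and send each CPS $\mu$ to the marginal of $\mu(\cdot|B)$ on $S$. Every $p\in\Delta(B)$ is the image of $[p\otimes\delta_y,q_i\otimes\delta_y]$.

Otherwise $X:=C\setminus B$ is not compact for some $B\subseteq C$ in $\mathcal B_i$. Consider the closed set
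$$M:=\{\mu\in\Delta_i(Y):\ \mu(S\times\{y\}|B)=\mu(S\times\{y'\}|C)=1\}.$$
For $\mu\in M$ the chain rule gives $\mu(B\times\{y'\}|C)=0$. So the marginal of $\mu(\cdot|C)$ on $S$ lies in $\Delta(X)$. Every $p\in\Delta(X)$ arises in this way, from $[p\otimes\delta_{y'},q_i\otimes\delta_y]\in M$.

It remains to show that $\Delta(X)$ is not $\sigma$-compact. The space $X$ has a countably infinite closed discrete subset $N$, and $\Delta(N)$ is closed in $\Delta(X)$. Let $M_1,M_2,\dots$ be compact subsets of $\Delta(N)$. Each is uniformly tight, so there is $x_r\in N$ with $p(\{x_r\})<2^{-r}$ for all $p\in M_r$. The measure $\sum_{r\ge1}2^{-r}\delta_{x_r}$ lies in no $M_r$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 5.** *Part (i).* We iterate the standard argument that derives tightness of a random measure from tightness of its mean. The case $n=0$ is trivial. Assume the statement for $n$ and both players, and let $m\in\Delta(H_i^{n+1})$.

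Put $m_l:=\int\mu(\cdot|B_l)\,m(d\mu)$, a probability measure on $S\times H_j^n$. Apply Lemma 1 and the inductive hypothesis to its marginals. We obtain a regular $F_l$ and $D_l\in\mathcal D_j^n$ with
$$m_l(F_l\times D_l)\ge1-\delta2^{-l}\varepsilon_l.$$
By Markov's inequality, the set of $\mu$ with $\mu(F_l\times D_l|B_l)<1-\varepsilon_l$ has $m$-measure at most $\delta2^{-l}$. Therefore
$$D:=\{\mu:\ \mu(F_l\times D_l|B_l)\ge1-\varepsilon_l\text{ for all }l\}$$
has $m(D)\ge1-\delta$, and $D\in\mathcal D_i^{n+1}$.

For a set with $r\ge1$ elements, take $m$ uniform on it and $\delta<1/r$. The resulting $D$ contains the set.

*Part (ii).* Let $\mathcal A_i$ be the family of all Borel subsets of $T_i$ with the stated property. We show that $(\mathcal A_a,\mathcal A_b)$ is self-tight. Fix $A\in\mathcal A_i$, $B\in\mathcal B_i$ and $\varepsilon>0$. For each $n\ge0$, the set $h_i^{n+1}(A)$ is tight along $\mathcal D_j^n$. So there are a regular $F_n$ and $D_n\in\mathcal D_j^n$ such that
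$$\beta_i(t)\big(F_n\times(h_j^n)^{-1}(D_n)\,\big|\,B\big)\ge1-\varepsilon2^{-n-1}\quad\text{for all }t\in A.$$
The Borel set $A':=\bigcap_n(h_j^n)^{-1}(D_n)$ belongs to $\mathcal A_j$. Summing the errors gives $\beta_i(t)(F_0\times A'|B)\ge1-\varepsilon$ for all $t\in A$. ∎

**Proof of Lemma 6.** Let $\mathcal K_i$ be the family of closures of tight subsets of $T_i$. Its members are compact. If $A\subseteq T_i$ is tight, then $\beta_i(A)$ is tight along $\mathcal K_j$ by (T1).

We first show that
$$\text{if }A\text{ is tight, }t_k\in A\text{ and }t_k\to t,\text{ then }\beta_i(t_k)\to\beta_i(t).\tag{B.1}$$
By Lemma 2(i), every subsequence of $(\beta_i(t_k))$ has a further subsequence that converges to a CPS. Since the structure is closed, that CPS is $\beta_i(t)$. This proves (B.1).

Suppose that $\beta_i(t)(F\times K|B)\ge1-\varepsilon$ for all $t$ in a tight set $A$, where $F$ and $K$ are compact. By (B.1) and the portmanteau theorem, the inequality holds for all $t\in\overline A$. So $(\mathcal K_a,\mathcal K_b)$ is self-tight, and closures of tight sets are tight.

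Finally, we show by induction on $n$ that $h_i^n$ is continuous on each $K\in\mathcal K_i$, for both players. This is clear for $n=0$. Assume it for $n$, and let $t_k\to t$ in $K$. Since $K$ is tight, (B.1) gives $\beta_i(t_k)\to\beta_i(t)$, and this sequence is tight along $\mathcal K_j$. Lemma 2(ii), with $f=h_j^n$, gives $h_i^{n+1}(t_k)\to h_i^{n+1}(t)$. ∎

**Proof of Proposition 1.** The belief maps of $\mathcal T^{\mathrm c}$ are homeomorphisms, so only tight compactness needs proof. We show by induction on $n$ that $\mathrm{pr}_n(A)$ has compact closure in $H_i^n$, for both players and every tight $A\subseteq H_i$. The case $n=0$ is trivial.

Assume the claim for $n$, and let $A\subseteq H_i$ be tight. By (T1) and (4.1), $\mathrm{pr}_{n+1}(A)$ is tight along the family of closures of the sets $\mathrm{pr}_n(A')$, where $A'\subseteq H_j$ is tight. These closures are compact. By Lemma 2(i), every sequence in $\mathrm{pr}_{n+1}(A)$ has a subsequence that converges in the metrizable space $H_i^{n+1}$. This proves the claim for $n+1$.

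A tight set is therefore contained in a product of compact sets. Since $H_i$ is closed in $\prod_nH_i^n$, the tight set has compact closure in $H_i$. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 7.** We start from a Polish structure in which every belief of player $b$ occurs with every label. We then keep the largest part of it that respects $R$.

*The ambient structure.* Let $U$ be $\mathbb N^{\mathbb N}$ with an isolated point $*$ added. By F1 there are continuous maps
$$\gamma_a:U\to\Delta_a(U),\qquad(\gamma_b,\kappa):U\to\Delta_b(U)\times2^{\mathbb N}$$
whose restrictions to $\mathbb N^{\mathbb N}$ are onto. We are free to choose their values at $*$. Put $\gamma_i(*):=[q_i\otimes\delta_*,q_i\otimes\delta_*]$, and choose $\kappa(*)$ so that $(e(\gamma_b(*)),\kappa(*))\in R$. Let
$$W_a:=U,\qquad W_b:=\{u\in U:\ (e(\gamma_b(u)),\kappa(u))\in R\}.$$

*The type sets.* For an arbitrary set $A\subseteq U$, say that $\mu\in\Delta_i(U)$ is *carried by* $A$ if $\mu(E|B)=0$ for every $B$ and every Borel set $E$ disjoint from $S\times A$. Define an operator $\Phi$ on pairs of subsets of $U$ by
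$$\Phi(A_a,A_b)_i:=\{u\in W_i:\ \gamma_i(u)\text{ is carried by }A_j\}.$$
This operator is monotone, and $(\{*\},\{*\})$ is contained in its own image. By the Knaster–Tarski theorem, $\Phi$ has a greatest fixed point $(T_a,T_b)$, and $*\in T_a\cap T_b$. Give each $T_i$ the subspace topology.

*The belief maps.* Let $\iota:T_j\to U$ be the inclusion. We claim that $\mathcal L_\iota$ is a homeomorphism from $\Delta_i(T_j)$ onto the set of CPSs carried by $T_j$. Its values are clearly carried by $T_j$. Conversely, let $\mu$ be carried by $T_j$, and put
$$\nu\big(E\cap(S\times T_j)\,\big|\,B\big):=\mu(E|B)\quad\text{for Borel }E\subseteq S\times U.$$
Two Borel sets with the same trace on $S\times T_j$ differ by a null set, so this defines probability measures on $S\times T_j$. Every Borel subset of $B\times T_j$ is the trace of a Borel subset of $B\times U$, so $\nu$ is a CPS. It is the only one with $\mathcal L_\iota(\nu)=\mu$. The open subsets of $S\times T_j$ are the traces of open sets, so the portmanteau theorem gives continuity in both directions. This proves the claim.

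Define $\beta_i:=\mathcal L_\iota^{-1}\circ\gamma_i$ on $T_i$. These maps are continuous. The required relation holds because $T_b\subseteq W_b$.

*Completeness.* Let $\nu\in\Delta_i(T_j)$, and choose $u\in U$ with $\gamma_i(u)=\mathcal L_\iota(\nu)$. If $i=b$, choose $u$ so that also $(e(\nu),\kappa(u))\in R$. This is possible because the sections of $R$ are non-empty and $(\gamma_b,\kappa)$ is onto. Then $u\in\Phi(T_a,T_b)_i=T_i$ and $\beta_i(u)=\nu$.

*The coanalytic case.* If $R$ is coanalytic, so are $W_a$ and $W_b$. A coanalytic set $A\subseteq U$ is universally measurable. Hence $\mu$ is carried by $A$ if and only if the marginal on $U$ of every $\mu(\cdot|B)$ gives $A$ measure one. By F6, $\Phi$ maps pairs of coanalytic sets to pairs of coanalytic sets.

The iterates $\Phi^n(U,U)$ therefore form a decreasing sequence of pairs of coanalytic sets. Their intersection is a pair of coanalytic sets, and by countable additivity it is a fixed point of $\Phi$. By monotonicity it contains every fixed point. So it equals $(T_a,T_b)$. ∎
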